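# Online Classification of Log-Concave Mixtures with Polylogarithmic Human Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent labels a stream of $d$-dimensional query embeddings. For each query it either pays an expert or guesses and receives no feedback. When the $N$ classes are convex, the hull-based classifier of Réveillard et al. has regret $\mathcal O(\log^d T)$, which is informative only once the horizon $T$ is exponential in $d$. Their guarantee for shorter horizons needs well-separated clusters. We remove both restrictions for arbitrary mixtures of log-concave distributions.

Call a log-concave part of the query distribution that lies inside one class a *topic*. For any chosen $p\le 1/N$, our Anchored Polling Classifier (APC) runs in polynomial time and calls the expert $\tilde{\mathcal O}(Nd^2/p)$ times. On every topic of weight at least $p$ it makes $\tilde{\mathcal O}(N^2d^3)$ expected mistakes, whatever the rest of the distribution is. The hidden factors are polynomial in $\log(NT)$ and in the number of bits of precision. Topics may touch, overlap, be degenerate or have heavy tails, and they are never estimated. A variant uses $\tilde{\mathcal O}(Nd/p)$ calls, which is optimal up to logarithmic factors for fixed $N$. The proofs rest on a dimension-free inequality that bounds the mass of unobserved errors by the mass of informative queries.

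## 1 INTRODUCTION

A system that answers queries with the help of a human expert learns whether an answer is right only by paying that expert. A confident mistake produces no feedback, so it can be repeated indefinitely. Réveillard, Saketos, Proutiere and Combes (2026) modeled this as online classification of i.i.d. embeddings into $N$ convex cells, where both expert calls and wrong guesses incur regret.

They obtained guarantees in two regimes. For densities bounded above and below, their Conservative Hull-based Classifier (CHC) has regret $\mathcal O(\log^dT)$, but its hulls can remain negligible until $T$ is exponential in $d$. For $T\le e^d$, their Center-based Classifier succeeds when each class is one $\sigma$-subgaussian cluster and the centers are $\Omega(\sigma\sqrt d)$ apart. They proposed a Generalized Hull-based Classifier (GHC) to bridge the regimes and left its analysis open.

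Text embeddings have thousands of coordinates, and their classes may touch or have several modes. We therefore ask: *Can human intervention be kept polynomial in the dimension and polylogarithmic in the horizon when the classes are neither separated nor unimodal?* We show that it can. Our contributions are the following.

**a. Algorithm.** APC maintains several convex sets of separators consistent with the expert's answers, and guesses only when large majorities agree. Most of these sets are normalized at one labeled query, called an *anchor*. Anchors let the algorithm inspect each cluster at its own scale without identifying the clusters.

**b. Theoretical Guarantees.** APC makes polylogarithmically many calls, and polylogarithmically many mistakes on each sufficiently heavy log-concave topic (Theorem 4.1). The bounds are polynomial in $d$ and $N$ and hold at every horizon. They cover bounded densities, Gaussian mixtures without separation, and general log-concave mixtures cut by any convex partition (Corollary 4.3). To our knowledge, no efficient selective sampler with such bounds was known even for two classes that are each one arbitrary log-concave distribution.

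**c. Optimality and Limits.** Without anchors, the number of calls matches a known lower bound up to logarithmic factors, and the regret for bounded densities is $\mathcal O(\log T)$ (Theorem 4.5). This variant can suffer nearly linear regret on ill-conditioned topics, so the anchors are needed. We also show that GHC does not bridge the two regimes in the worst case (Proposition 4.6).

## 2 RELATED WORK

**Active learning of halfspaces.** Balcan and Long (2013) learn homogeneous halfspaces efficiently from $\tilde{\mathcal O}(d\log(1/\epsilon))$ labels when the whole marginal is isotropic and nearly log-concave. This includes mixtures only when their components are close together. Balcan and Zhang (2017) and Sharma (2026) study $s$-concave marginals. Like Balcan and Long, we work with two-dimensional projections of a log-concave measure. Our difficulty is different: the errors on one cluster can be hidden beneath a much denser cluster, so a band around the current boundary can be too expensive to label.

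**Mixtures.** For halfspaces under Gaussian mixtures, Wiener et al. (2015) bound the label complexity of disagreement-based learning by roughly $\log^d(1/\epsilon)$. Friedman (2009) and Balcan et al. (2010) obtain fast asymptotic rates, with constants that depend on the distribution and the target. Estimating the mixture first is not an attractive route, since that task has superpolynomial statistical query lower bounds (Diakonikolas et al., 2017).

**Version spaces.** APC descends from Query by Committee (Seung et al., 1992). Freund et al. (1997) analyzed it for halfspaces with a random target and nearly uniform data, and Gilad-Bachrach et al. (2005) implemented it by random walks. Bounding the number of updates by a volume is classical (Maass and Turán, 1994; Bertsimas and Vempala, 2004). Gonen et al. (2013) use volumes to compete with the best pool-based learner. Our bound on calls is this classical argument. The anchors and the bound on unobserved mistakes are new.

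**Lower bounds and other feedback.** Small classes are expensive to find (Dasgupta, 2005). Diakonikolas et al. (2024) show that a Gaussian halfspace of mass $p$ requires $\tilde\Omega(d/p)$ labels from a pool of polynomial size. Comparison queries (Kane et al., 2017) and seed queries (Bressan et al., 2022) avoid this cost but need a stronger expert. Hanneke and Yang (2021) study the general trade-off between mistakes and queries. Goel et al. (2023) allow adversarial injections into an i.i.d. stream, with every label revealed.

## 3 MODEL AND OBJECTIVES

### 3.1 Online Classification Problem

We use the protocol of Réveillard et al. (2026). The embedding space is a convex subset of $\mathbb R^d$ or the sphere $\mathcal S^{d-1}$. It is partitioned into $N\ge2$ unknown cells $\mathcal C_1,\dots,\mathcal C_N$, which are convex or spherically convex. Each round $t=1,\dots,T$ has three steps.

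**a. Query.** An embedding $q_t$ is drawn independently from an unknown distribution $\mu$. Its label $i_t$ is the index of its cell.

**b. Decision.** The agent either calls the expert and sees $i_t$, or guesses a label and sees nothing.

**c. Reward.** A correct guess earns $\beta\ge0$, a call earns $\alpha\le0$, and a wrong guess earns $\gamma\le\alpha$.

With $C_T$ calls and $M_T$ wrong guesses, the regret is
$$R(T)=(\beta-\alpha)\,\mathbb E[C_T]+(\beta-\gamma)\,\mathbb E[M_T].$$

### 3.2 Topics

We represent a query by a unit vector $x\in\mathbb R^D$, where $2\le D\le d+1$. On the sphere, $x=q$. In the Euclidean case, $x=(q,1)/|(q,1)|$. Cells then correspond to convex cones and separators to linear forms.

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses are allowed.

**Definition 3.1.** A *topic* with label $i$ is a distribution $\nu$ with $\nu(\mathcal C_i)=1$ that is the law of $Y/|Y|$ for some log-concave $Y\ne0$ in $\mathbb R^D$. It has *weight* $w$ if $w\nu\le\mu$.

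Every log-concave distribution of $q$ inside a cell is a topic, with $Y=(q,1)$. So is a normalized Gaussian restricted to a spherical cell. Heavy tails are allowed too. A density proportional to $U^{-(d+r)}$, with $U>0$ convex and $r\ge1$, arises from the log-concave density proportional to $s^{r-1}e^{-sU(y/s)}$ on $\{(y,s):s>0\}$. This includes Student and Cauchy distributions restricted to a cell.

For a topic of weight $w$, we can generate the stream so that each round is, independently with probability $w$, a *$\nu$-round* whose query is drawn from $\nu$. The agent does not know which rounds these are.

### 3.3 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm and $K$ for absolute constants that may change from line to line. By convexity, there are linear forms $u_{ij}=-u_{ji}$ of unit norm with $u_{ij}\ge0$ on $\mathcal C_i$. The *margin* of $x\in\mathcal C_i$ is $\min_{j\ne i}u_{ij}(x)$.

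**Assumption 3.2 (Finite precision).** The agent knows $T$ and a number $\eta\in(0,1)$ such that a query has margin below $\eta$ with probability at most $T^{-2}$.

This parameter enters our bounds only through
$$L:=\log(2NT/\eta),$$
so it may be exponentially small. The notation $\tilde{\mathcal O}$ hides powers of $L$ and treats the rewards as constants. If $\mu$ has density at most $C$ relative to the uniform distribution on the cube or the sphere, one can take $L\le K\log(CdNT)$ (Appendix B.4).

**Assumption 3.3 (Log-concave mixture).** There are topics $\nu_1,\dots,\nu_k$ with weights $w_1,\dots,w_k\ge p$, a number $\kappa\ge1$, and a measure $\zeta$ of total mass $\varepsilon$, such that
$$\mu\le\kappa\sum_{l=1}^kw_l\nu_l+\zeta .$$

An exact mixture of topics has $\kappa=1$ and $\varepsilon=0$. The algorithm does not know $k$, $\kappa$ or $\varepsilon$.

## 4 ALGORITHM AND REGRET GUARANTEES

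### 4.1 Anchored Polling Classifier (APC)

Let $\mathcal Q_i$ be the set of queries that the expert has labeled $i$ so far. A *committee* for a pair $(i,j)$ is a set of linear forms
$$V=\{g\in B:\ g\ge0\text{ on }\mathcal Q_i,\ \ g\le0\text{ on }\mathcal Q_j\},$$
where the base $B$ is fixed. We use two kinds.

(i) The *plain* committee of a pair $i<j$ has $B=\{g:|g|\le1\}$.

(ii) For an anchor $a$ with label $i$ and each $j\neq i$, the *anchored* committee $V_{a,j}$ has $B=\{g:g(a)=1,\ |g|\le2/\eta\}$.

Volumes are measured in the affine hull of $B$. At a query $x$, the *share* of $i$ is the fraction of $V$ on which $g(x)>0$, and the share of $j$ is the fraction on which $g(x)<0$.

A *poll* of $V$ returns $i$, returns $j$, or abstains. It is *accurate* if it returns a label only when that label's share is at least $4/5$, and always when the share is at least $9/10$.

> **Algorithm 1: APC$(n_0,n)$**
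>
> 1. Call the expert in rounds $1,\dots,n_0$. The first $n\le n_0$ queries are the anchors.
> 2. Form all plain and anchored committees.
> 3. **for** $t=n_0+1,\dots,T$ **do**
> 4. &emsp;Poll every committee at $x_t$.
> 5. &emsp;**if** some label $i$ is returned by every committee whose pair contains $i$, **then** guess $i$;
> 6. &emsp;**else** call the expert and add $x_t$ to $\mathcal Q_{i_t}$.

Given $p\le1/N$ and a sufficiently large absolute constant $K_1$, we set
$$n_0=\lceil K_1NdL/p\rceil,\qquad n=\lceil K_1(d+L)/p\rceil .$$

**Computational Complexity.** A committee is described by one ball constraint and finitely many linear constraints. While all labeled queries have margin at least $\eta$, it contains a ball of radius $\eta/2$ and lies in a ball of radius $2/\eta$ (Lemma B.2). It can therefore be sampled within total variation distance $1/100$ in polynomial time (Lovász and Vempala, 2007).

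A poll draws $K\log(NnT+NT)$ independent samples and returns a label supported by at least $17/20$ of them. By Hoeffding's inequality, all such polls are accurate with probability at least $1-1/T$. A committee that no longer contains such a ball abstains. Outside these rare failures, each round takes time polynomial in $d$, $N$, $L$ and $1/p$.

**Regret Analysis of APC.** Parts (a) and (b) of our main result do not require Assumption 3.3.

**Theorem 4.1.** *Under Assumption 3.2, APC satisfies the following for every $T$.*

*(a) The expected number of calls is at most $KNd(d+L)L/p$.*

*(b) For every topic $\nu$ of weight at least $p$, the expected number of wrong guesses in $\nu$-rounds is at most*
$$KN^2\log^2(2N)\,d^2(d+L)L .$$

*(c) If Assumption 3.3 also holds, then*
$$R(T)\le Kd(d+L)L\left[(\beta-\alpha)\frac Np+(\beta-\gamma)\,\kappa k\,dN^2\log^2(2N)\right]+(\beta-\gamma)\,\varepsilon T .$$

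The proof is in Appendix B.3. Part (a) holds because each call after the first $n_0$ rounds removes a tenth of some committee. For part (b), we show that in every round the probability of a mistake on $\nu$ is at most $KNd\log^2(2N)$ times the probability of a call that shrinks a committee anchored in $\nu$.

The tool is the following inequality. For a log-concave $Y$ and a linear form $f$, write $\|f\|=(\mathbb Ef(Y)^2)^{1/2}$. Say that a linear form $h$ is *$\theta$-transversal* to $f$ if $\|h\|\ge\theta\|f\|$ and, in addition, either $h(Y)\ge0$ almost surely or $\mathbb E[f(Y)h(Y)]=0$.

**Proposition 4.2.** *Let $Y$ be log-concave in any dimension and let $0<\theta\le1$. Consider at most $N$ pairs of linear forms $(f_j,h_j)$, evaluated at $Y$, such that $\mathbb P(f_j<0)\le1/(4N)$ and $h_j$ is $\theta$-transversal to $f_j$. Then*
$$\mathbb P(\exists j:f_j<0)\ \le\ \frac{KN\log^2(2N)}{\theta}\ \mathbb P\big(\forall j:f_j\ge0,\ \text{ and }\ \exists j:f_j<|h_j|\big).$$

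In our application, the event on the left contains all mistakes on the topic, and the event on the right forces an informative call. The natural choice is to let $f_j$ be the centroid of a committee and $h_j$ a small multiple of the true separator $u_{ij}$. This works if the two have comparable size on the topic, and normalizing both to equal $1$ at an anchor is meant to arrange that.

A single anchor can fail, because the centroid may be unusually small there. In that case we show that two anchored centroids must differ substantially on the topic. Their sum and difference then serve as $f_j$ and $h_j$.

**Consequences.** Let $p_{\min}=\min_i\mu(\mathcal C_i)$. The next result is proved in Appendix B.4.

**Corollary 4.3.** *Under Assumption 3.2, the following bounds hold for every $T$.*

*(a) Suppose $\mu$ has density between $c$ and $C$ on the cube or the sphere. With $p=cp_{\min}/C$,*
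$$R(T)=\tilde{\mathcal O}\Big(\frac Cc\Big(\frac{Nd^2}{p_{\min}}+N^3d^3\Big)\Big).$$

*(b) Suppose $\mu=\frac1N\sum_i\mathcal N(s_i,\sigma^2I)$, or its radial projection on the sphere with unit seeds, and the cells are the Voronoi cells of the seeds. With $p=p_{\min}/N$, and for any separation of the seeds,*
$$R(T)=\tilde{\mathcal O}\Big(\frac{N^2d^2}{p_{\min}}+N^4d^3\Big).$$

*(c) Suppose $\mu$ is a mixture of $k_0$ log-concave distributions, or of their radial projections, and the convex partition is arbitrary. Cut each component along the cells, and let $\varepsilon$ be the total mass of the pieces lighter than $p$. Then*
$$R(T)=\tilde{\mathcal O}\Big(\frac{Nd^2}p+k_0N^3d^3\Big)+(\beta-\gamma)\varepsilon T .$$

**Remark 4.4 (Adversarial streams).** After round $n_0$, parts (a) and (b) of Theorem 4.1 do not need an i.i.d. stream. An adaptive adversary may decide in each round either to draw a fresh query from $\nu$ or to insert any query it likes. The proof is unchanged, provided that all $T$ queries have margin at least $\eta$ with probability at least $1-1/T$.

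### 4.2 Polling Without Anchors

With $n=0$, APC makes fewer calls, but its mistakes depend on the conditioning of the topics. For a topic with label $i$ generated by $Y$, define its *average margin*
$$\bar\eta_\nu=\min_{j\ne i}\big(\mathbb E\,u_{ij}(Y)^2/\mathbb E|Y|^2\big)^{1/2}.$$
Unlike $\eta$, this does not shrink with $T$ when a topic touches the boundary of its cell.

**Theorem 4.5.** *Under Assumption 3.2, APC$(n_0,0)$ makes at most $KNdL/p$ calls in expectation. For every topic $\nu$ of weight at least $p$, the expected number of wrong guesses in $\nu$-rounds is at most*
$$KN^2\log^2(2N)\,d^2L/\bar\eta_\nu .$$
*In particular, in the setting of Corollary 4.3(a), its regret is $\mathcal O(\log T)$ with a constant polynomial in $d$, $N$, $C/c$ and $1/p_{\min}$.*

**Optimality.** The rate $\log T$ cannot be improved, by the one-dimensional lower bound of Réveillard et al. (2026).

To compare the number of calls with label complexity bounds, output the rule used in a uniformly random round. Its expected error is at most $\mathbb E[C_T+M_T]/T$. Diakonikolas et al. (2024, Theorem 1.1) consider standard Gaussian queries and a halfspace of mass $p$. They show that reaching error $p/2$ from $T$ unlabeled points requires $\tilde\Omega(d/(p\log T))$ labels. Their instance consists of two topics, with average margins inverse polynomial in $d/p$. For fixed $N$, the number of calls in Theorem 4.5 is therefore optimal up to logarithmic factors, and that in Theorem 4.1 is within a further factor $d$.

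### 4.3 Limits of Simpler Rules

Once both labels of a two-class problem have been seen, GHC$(\tau)$ guesses a label when the distance to that label's hull is at most $\tau$ times the distance to the other hull. Before that, it guesses only inside a hull. CHC is the case $\tau=0$.

**Proposition 4.6.** *(a) For every $\tau\in[0,1)$ and $d\ge2$, there is a two-cell Voronoi instance consisting of two topics of weight $1/2$ on which GHC$(\tau)$ has regret at least $(\beta-\alpha)T/4$ for all $T\le\frac12(4/3)^{d-1}$. On this instance $L=\mathcal O(\log(2T/(1-\tau)))$.*

*(b) For every large $T$, there is a planar instance with two cells, three topics of weight $1/3$ and $L=\mathcal O(\log T)$, on which APC$(n_0,0)$ makes $\Omega(T/\log T)$ expected mistakes.*

By Theorem 4.1, APC with anchors has regret $\tilde{\mathcal O}(d^3)$ on both instances.

## 5 CONCLUSION

For log-concave mixtures, polylogarithmic human intervention requires neither an exponential horizon nor separated clusters. Once a topic has contributed $\tilde{\mathcal O}(Nd)$ initial labeled queries, polling keeps its mistakes polylogarithmic, regardless of the rest of the stream.

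Several questions remain. We do not know the optimal powers of $d$ and $N$ in the mistake bound, or whether $\tilde{\mathcal O}(Nd/p)$ calls suffice without any dependence on the average margin. Our algorithm is given $p$, $\eta$ and $T$, and it assumes a noiseless expert. Subgaussian clusters that are far from every log-concave mixture lie outside our assumptions.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $D$ | Dimension of the unit vector representing a query |
| $u_{ij}$ | Unit linear form separating $\mathcal C_i$ from $\mathcal C_j$ |
| $\eta$, $L$ | Precision parameter, and $\log(2NT/\eta)$ |
| $\nu$, $Y$ | A topic, and a log-concave vector generating it |
| $\lVert f\rVert$ | $(\mathbb Ef(Y)^2)^{1/2}$ |
| $n_0$, $n$ | Number of initial calls, and number of anchors |
| $V_{a,j}$ | Committee anchored at $a$ against label $j$ |
| $K_0$ | The constant in (T2) of Appendix C |

## B PROOFS OF SECTION 4

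The published facts (T1)–(T5) used below are stated in Appendix C.

### B.1 Proof of Proposition 4.2

Throughout this subsection, linear forms are evaluated at $Y$. Suppose that $\delta=\mathbb P(f<0)\in(0,1/4]$. Then $f$ is not constant, so it has a log-concave density $\psi$, and $0$ is interior to its support. Call $f$ *normalized* if $\psi(0)=\delta$. Multiplying $f$ by a positive number always achieves this.

If $f$ is normalized, the concave function $t\mapsto\log\mathbb P(f\le t)$ has derivative $1$ at $0$. Hence
$$\mathbb P(f\le t)\le\delta e^t\qquad\text{for all }t.\tag{1}$$

We first show that a transversal form is rarely small near $\{f=0\}$.

**Lemma B.1.** *Let $f$ be normalized and let $h$ be $\theta$-transversal to $f$. For $0<\rho\le1/(12K_0)$,*
$$\mathbb P(|h|\le f\le\rho)\le720K_0^2\,\rho^2\delta/\theta .$$

*Proof.* Let $S=\{0\le f\le\rho\}$ and $v^2=\mathbb E[h^2\mid S]$. By (1), $0<\mathbb P(S)\le2\rho\delta$. Conditionally on $S$, the variable $h$ is log-concave. If $v>0$, (T2) therefore gives
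$$\mathbb P(S,\ |h|\le\rho)\le2\rho\delta\cdot K_0\rho/v .$$
It remains to prove that $v\ge\theta/(360K_0)$.

*Step 1: a heavy strip on the negative side.* The survival function of $f$ is log-concave, so its hazard rate is nondecreasing. Thus $\psi(t)\le\psi(0)/(1-\delta)\le4\delta/3$ for $t\le0$. Together with (1), this gives
$$\mathbb P(-2\le f\le-\tfrac14)\ge\delta-\delta/3-\delta e^{-2}\ge\delta/2 .$$
Cover $[-2,-\frac14]$ by at most $2/\rho$ intervals of length $\rho$ whose left endpoints lie in it. For some $z\in[\frac14,2]$, the strip $\{-z\le f\le-z+\rho\}$ then has probability at least $\rho\delta/4$. Let $b$ be a median of $h$ on this strip, and put $\lambda=-b/z$. If $h\ge0$ almost surely, then $\lambda\le0$.

*Step 2: extrapolation to the positive side.* Fix any $r>6v$ and define
$$\Psi_\pm(t)=\mathbb P\big(t\le f\le t+\rho,\ \ \pm(h-\lambda t)\ge r(1+t/z)\big).$$
Both functions are log-concave by (T1). The choice of $b$ gives $\Psi_\pm(-z)\ge\rho\delta/8$. Markov's inequality on $S$ gives $\Psi_\pm(0)\le2\rho\delta/36\le\rho\delta/16$. By log-concavity, for $t\ge0$,
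$$\Psi_\pm(t)\le\frac{\rho\delta}{16}\,2^{-t/z}\le\frac{\rho\delta}{16}\,2^{-t/2}.$$
Sum over both signs and over $t=0,\rho,2\rho,\dots$, using $1-2^{-\rho/2}\ge\rho/4$. The total is at most $\delta/2\le1/8$. Outside an event of this probability, $f\ge0$ implies
$$|h-\lambda\hat f|\le r(1+4f),\qquad\text{where }\hat f=\rho\lfloor f/\rho\rfloor .$$

By (1), $\mathbb P(f\le\frac12)<\frac12$, so $\|f\|\ge1/3$. Also $\mathbb P(f>3\|f\|)\le1/9$. Hence, with probability at least $1-\frac14-\frac18-\frac19>\frac12$,
$$\hat f\ge0\qquad\text{and}\qquad|h-\lambda\hat f|\le15r\|f\|.\tag{2}$$

*Step 3: transversality.* By (T2), a log-concave variable bounded in absolute value by $A$ with probability at least $1/2$ has $L^2$ norm at most $2K_0A$.

If $h\ge0$, then $\lambda\le0$, so (2) gives $0\le h\le15r\|f\|$. Therefore $\theta\le30K_0r$.

If $\mathbb E[fh]=0$, then (2) gives $|h-\lambda f|\le(15r+3|\lambda|\rho)\|f\|$. Orthogonality and $6K_0\rho\le1/2$ yield
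$$\frac{\theta+|\lambda|}2\le\sqrt{\theta^2+\lambda^2}\le\frac{\|h-\lambda f\|}{\|f\|}\le30K_0r+\frac{|\lambda|}2 .$$

In both cases $\theta\le60K_0r$. Letting $r$ decrease to $6v$ completes the proof. ∎

*Proof of Proposition 4.2.* Let $\delta_j=\mathbb P(f_j<0)$ and $\delta=\mathbb P(\exists j:f_j<0)$, so that $\delta_j\le\delta\le1/4$. We may assume $\delta>0$. Discard the indices with $\delta_j=0$. This leaves the left side unchanged and cannot increase the right side. Rescale each remaining pair $(f_j,h_j)$ so that $f_j$ is normalized.

Put $\phi=\min_jf_j$, $G(t)=\mathbb P(\phi\ge t)$ and $\Lambda=\log(2N)$. The function $G$ is log-concave by (T1), and $G(0)=1-\delta$. By (1),
$$G(-\Lambda)\ge1-N\delta e^{-\Lambda}=1-\delta/2 .$$
For $0<\rho\le1$, concavity of $\log G$ gives
$$\log G(0)-\log G(\rho)\ge\frac\rho\Lambda\big(\log G(-\Lambda)-\log G(0)\big)\ge\frac{\rho\delta}{2\Lambda}.$$
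Since $G(0)\ge3/4$ and $1-e^{-s}\ge2s/3$ on $[0,\frac12]$,
$$\mathbb P(0\le\phi<\rho)\ge\frac{\rho\delta}{4\Lambda}.$$

If $0\le\phi<\rho$ and $f_j\ge|h_j|$ for all $j$, then $|h_j|\le f_j\le\rho$ for some $j$. By Lemma B.1, the probability on the right side of the proposition is therefore at least
$$\frac{\rho\delta}{4\Lambda}-\frac{720K_0^2N\rho^2\delta}{\theta}.$$
Take $\rho=\theta/(5760K_0^2N\Lambda)$. The last expression then equals $\rho\delta/(8\Lambda)$, which proves the claim. ∎

### B.2 Properties of Committees

We analyze the algorithm with every inaccurate poll replaced by an accurate one. Let $\mathcal M_t$ be the event that $x_1,\dots,x_t$ all have margin at least $\eta$. By Assumption 3.2, $\mathbb P(\mathcal M_T)\ge1-1/T$. The replacement thus changes the run with probability at most $2/T$. Events of probability $\mathcal O(1/T)$ change the expected counts by $\mathcal O(1)$.

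A committee is *cut* in a round if it loses at least a tenth of its volume.

**Lemma B.2.** *On $\mathcal M_t$, every committee $V$ of a pair $(i,j)$ has the following properties after round $t$.*

*(i) It contains $u_{ij}$ if it is plain, and $u_{ij}/u_{ij}(a)$ if it is anchored at $a$.*

*(ii) It contains a ball of radius $\eta/2$ in its affine hull, and it has been cut at most $20DL$ times.*

*(iii) Its centroid is strictly positive on $\mathcal Q_i$.*

*(iv) If the expert was called in round $t>n_0$, the label $i_t$ belongs to the pair, and its share was below $9/10$, then $V$ was cut in that round.*

*Proof.* Write $u=u_{ij}$. Since $\eta\le u(a)\le1$, we have $1\le|u/u(a)|\le1/\eta$. This gives (i).

A plain committee contains the ball of radius $\eta/2$ around $u/2$. An anchored committee contains the ball of radius $\eta$ around $u/u(a)$ in the hyperplane $\{g(a)=1\}$. In both cases
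$$\operatorname{vol}(V)/\operatorname{vol}(B)\ge(\eta^2/2)^D\ge e^{-2DL}.$$
This gives (ii).

For $x\in\mathcal Q_i\cup\mathcal Q_j$, part (i) shows that $g\mapsto g(x)$ is not identically zero on $V$. Its zero set therefore has volume zero, which gives (iii) and (iv). ∎

**Lemma B.3.** *Let $V$ be a committee of the pair $(i,j)$ with centroid $\bar g$. If the share of $i$ at $x$ is at least $4/5$, then*
$$\bar g(x)>0\qquad\text{and}\qquad g(x)\le10D\,\bar g(x)\quad\text{for all }g\in V.$$
*If the share of $j$ is at least $4/5$, then $\bar g(x)<0$.*

*Proof.* Let $Z=g(x)$ with $g$ uniform in $V$. It is log-concave, with mean $\bar g(x)$ and some standard deviation $s$. The case $s=0$ is immediate.

Otherwise, (T3) gives $\mathbb P(Z\le\bar g(x))\ge1/e$, while $\mathbb P(Z\le0)\le1/5$. So $\bar g(x)>0$, and the interval $(0,\bar g(x)]$ has probability at least $1/6$. The density of $Z$ is at most $1/s$, so $s\le6\bar g(x)$. By (T4), every $g\in V$ satisfies
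$$g(x)\le\bar g(x)+(D+1)s\le10D\,\bar g(x).$$
The last assertion follows by applying the same argument to $-x$. ∎

### B.3 Proof of Theorem 4.1

**(a) Calls.** If the expert is called after round $n_0$, some committee whose pair contains $i_t$ did not return $i_t$. The share of $i_t$ in that committee was below $9/10$, so on $\mathcal M_T$ it is cut. There are at most $N^2+nN$ committees. By Lemma B.2, on $\mathcal M_T$,
$$C_T\le n_0+20DL\,(N^2+nN).\tag{3}$$
Since $N\le1/p$, this proves (a).

**(b) Mistakes on a topic.** Let $\nu$ have label $i$ and weight $w\ge p$, and let it be generated by $Y$. Write $u_j=u_{ij}$. We generate the queries of successive $\nu$-rounds as $Y_1/|Y_1|,Y_2/|Y_2|,\dots$ from independent copies of $Y$.

*Step 1: a good initial sample.* Let $c_0=1/(4K_0)$, $m=\lceil K(d+L)\rceil$ and $m'=\lceil KNdL\rceil$. If $K_1$ is large enough, a Chernoff bound shows that with probability $1-\mathcal O(1/T)$ there are at least $m$ $\nu$-rounds among the first $n$ rounds and at least $m'$ among the first $n_0$. Let $A$ consist of the first $m$ anchors drawn from $\nu$, and write $Y_a$ for the vector that generated $a\in A$.

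We claim that with probability $1-\mathcal O(1/T)$ the following also hold.

* **(G1)** Every linear form $f$ that is positive at $Y_1,\dots,Y_{m'}$ satisfies $\mathbb P(f(Y)\le0)\le1/(4N)$.
* **(G2)** For every $j\ne i$ and every linear form $f$, some $a\in A$ satisfies
$$|f(Y_a)|\ge c_0\|f\|,\qquad u_j(Y_a)\le3\|u_j\|,\qquad|h(Y_a)|\le3\sqrt D\,\|h\|\ \text{ for all linear }h.$$

Property (G1) is (T5) applied to halfspaces.

For (G2), a fresh copy of $Y$ violates the first condition with probability at most $1/4$, by (T2). It violates the second with probability at most $1/9$. For the third, let $\Sigma=\mathbb E[YY^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $Y$ lies in the range of $\Sigma$, and then $h(Y)^2\le\|h\|^2\,Y^\top\Sigma^+Y$ for all $h$. Since $\mathbb E[Y^\top\Sigma^+Y]\le D$, the third condition fails with probability at most $1/9$.

The three conditions therefore define a set of probability at least $1/2$. For fixed $j$, only the first depends on $f$, so these sets form a family of VC dimension $\mathcal O(D)$. Now (T5) and a union bound over $j$ give (G2).

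Let $\mathcal G$ be the event that all the statements of this step hold. It is determined by the first $n_0$ rounds.

*Step 2: choosing the forms.* Fix a round $t>n_0$ and a history in $\mathcal G\cap\mathcal M_{t-1}$. Fix $j\ne i$. For $a\in A$, let $g_a$ be the centroid of $V_{a,j}$, rescaled so that $\|g_a\|=1$. This is possible because the centroid is positive at $Y_a$, which lies in the range of $\Sigma$.

Pick any $a'\in A$, and let $a$ be the anchor given by (G2) for $f=g_{a'}$. Since $a\in\mathcal Q_i$, we have $g_{a'}(Y_a)\ge c_0$. There are two cases.

*Case 1: $g_a(Y_a)\ge c_0/2$.* Set
$$f_j=g_a,\qquad h_j=\frac{g_a(Y_a)}{10D\,u_j(Y_a)}\,u_j .$$
Then $h_j(Y)\ge0$ and $\|h_j\|\ge c_0/(60D)$. Apply Lemma B.3 to the member $u_j/u_j(a)$ of $V_{a,j}$. It shows that $f_j\ge h_j$ wherever this committee gives $i$ a share of at least $4/5$.

*Case 2: $g_a(Y_a)<c_0/2$.* Set
$$f_j=g_{a'}+g_a,\qquad h_j=g_{a'}-g_a .$$
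Then $\mathbb E[f_jh_j]=\|g_{a'}\|^2-\|g_a\|^2=0$ and $\|f_j\|\le2$. Since $h_j(Y_a)\ge c_0/2$, (G2) gives $\|h_j\|\ge c_0/(6\sqrt D)$. Wherever both committees give $i$ a share of at least $4/5$, both centroids are positive, so $f_j\ge|h_j|$.

Put $\theta=c_0/(60D)$. In both cases the following hold, for almost every value of $Y$.

1. The form $h_j$ is $\theta$-transversal to $f_j$.
2. We have $\mathbb P(f_j<0)\le1/(4N)$, by Lemma B.2(iii) and (G1).
3. The algorithm can guess $j$ only where $f_j<0$. Indeed, such a guess needs a share of $4/5$ for $j$ in every $V_{a,j}$, and Lemma B.3 then makes all their centroids negative.
4. Where $f_j<|h_j|$, some $V_{a,j}$ with $a\in A$ gives $i$ a share below $4/5$.

*Step 3: charging mistakes to cuts.* Call a $\nu$-round *useful* if the expert is called and some committee $V_{a,j}$ with $a\in A$ gives $i$ a share below $4/5$.

By property 3, a wrong guess in a $\nu$-round requires $f_j<0$ for some $j$. Suppose instead that $f_j\ge0$ for all $j$ and that $f_j<|h_j|$ for some $j$. Property 3 rules out every guess other than $i$, and property 4 rules out $i$. The round is therefore useful.

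Let $\mathcal F_{t-1}$ denote the history. On $\mathcal G\cap\mathcal M_{t-1}$, Proposition 4.2 gives
$$\mathbb P(t\text{ is a }\nu\text{-round with a wrong guess}\mid\mathcal F_{t-1})\le\frac{KN\log^2(2N)}{\theta}\,\mathbb P(t\text{ is useful}\mid\mathcal F_{t-1}).\tag{4}$$

On $\mathcal M_t$, a useful round $t$ cuts one of at most $mN$ committees. By Lemma B.2, at most $20DLmN+1$ useful rounds $t$ satisfy $\mathcal M_{t-1}$. Summing (4) over $t$ bounds the expected number of wrong guesses in $\nu$-rounds by
$$KDN\log^2(2N)\,(20DLmN+1)+\mathcal O(1).$$
This proves (b).

**(c) Regret.** Let $\pi_t(x)$ be the probability of a wrong guess at $x$ in round $t$, given the agent's history. By Assumption 3.3,
$$\mathbb E[M_T]=\sum_t\mathbb E\!\int\pi_t\,d\mu\ \le\ \kappa\sum_{l=1}^k\Big(w_l\sum_t\mathbb E\!\int\pi_t\,d\nu_l\Big)+\varepsilon T .$$
Each term in parentheses is the quantity bounded in (b). Combining this with (a) completes the proof. ∎

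### B.4 Proofs of Corollary 4.3 and Theorem 4.5

**Precision for bounded densities.** For a unit form $u$, the set $\{|u(x)|<s\}$ has uniform measure at most $Kd^{3/2}s$. On the sphere, this follows from the bound $K\sqrt d$ on the density of one coordinate near zero.

On the cube, write $u(x)=(v\cdot q+b)/|(q,1)|$. The set lies in the slab $|v\cdot q+b|<s\sqrt{d+1}$. If some $|v_l|\ge1/(4d)$, integrating over that coordinate gives the bound. Otherwise $|v\cdot q+b|\ge1/2$ on the whole cube, and the bound is immediate.

A union bound over pairs shows that $\eta=1/(KCN^2d^{3/2}T^2)$ satisfies Assumption 3.2 when the density is at most $C$.

*Proof of Corollary 4.3.* We verify Assumption 3.3 and apply Theorem 4.1(c).

(a) Let $\nu_i$ be uniform on $\mathcal C_i$. On the sphere it is generated by a standard Gaussian restricted to a convex cone. Let $\omega$ be the uniform distribution on the embedding space. Then $\nu_i$ has weight $c\,\omega(\mathcal C_i)\ge cp_{\min}/C$. Take $k=N$, $\kappa=C/c$ and $\varepsilon=0$.

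(b) Let $\nu_i$ be the $i$-th Gaussian conditioned on its Voronoi cell. On that cell it has the largest density among the $N$ components, so it accounts for at least a $1/N$ fraction of $\mu$ at every point. Its weight is thus at least $p_{\min}/N$, and we take $k=\kappa=N$ and $\varepsilon=0$. For unit seeds the Voronoi cells in $\mathbb R^d$ are cones, so these inequalities survive radial projection.

(c) By (T1), every piece of positive mass is a multiple of a topic. Take the pieces of mass at least $p$, with $k\le k_0N$ and $\kappa=1$, and let $\zeta$ be the sum of the others. ∎

*Proof of Theorem 4.5.* The bound on calls is (3) with $n=0$.

For the mistakes, repeat part (b) of Appendix B.3, using only (G1). Let $f_j$ be the centroid of the plain committee of $\{i,j\}$, oriented to be positive on $\mathcal Q_i$, and let $h_j=u_{ij}/(10D)$. Since $|f_j|\le1$, we have $\|f_j\|^2\le\mathbb E|Y|^2$. Hence $h_j$ is $\theta$-transversal to $f_j$ with $\theta=\bar\eta_\nu/(10D)$.

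Properties 2–4 hold with the plain committees in place of the anchored ones. There are now at most $20DLN+1$ useful rounds, and (4) gives the stated bound.

In the setting of Corollary 4.3(a), the band estimate above shows that $u_{ij}\ge\omega(\mathcal C_i)/(Kd^{3/2})$ on half of $\mathcal C_i$. Therefore $\bar\eta_{\nu_i}\ge\omega(\mathcal C_i)/(Kd^2)\ge p_{\min}/(KCd^2)$. The regret bound follows as in part (c) of Appendix B.3. ∎

### B.5 Proof of Proposition 4.6

**(a)** Let $\xi=(1-\tau)/16$. Let $q=(z,y)$ be uniform on the product of the unit ball of $\mathbb R^{d-1}$ and $[-\xi,\xi]$, labeled by the sign of $y$. This is a Voronoi instance, and $\eta=\xi/(2T^2)$ is admissible.

Let $d_\pm$ be the distances to the two hulls in round $t$. Suppose GHC would guess correctly at both $q=(z,y)$ and $q'=(z,-y)$, where $y>0$. Since $|q-q'|\le2\xi$,
$$d_+(q)\le\tau d_-(q)\le\tau\big(d_-(q')+2\xi\big)\le\tau\big(\tau(d_+(q)+2\xi)+2\xi\big).$$
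Hence $d_+(q)\le4\xi/(1-\tau)=1/4$. The same conclusion holds in the initial phase, where a correct guess at $q$ requires $d_+(q)=0$.

So $z$ lies within $1/4$ of the hull of the earlier points $z_s$. That hull is covered by the balls with diameters $[0,z_s]$ (Elekes, 1986), each of radius at most $1/2$. Such $z$ therefore have probability at most $T(3/4)^{d-1}\le1/2$. For every other $z$, at least one of the equally likely queries $q,q'$ costs at least $\beta-\alpha$. Each round thus has expected regret at least $(\beta-\alpha)/4$.

**(b)** Let $\eta=T^{-2}$ and $p=1/3$, so that $n_0=\Theta(\log T)$. Label the plane by the sign of the second coordinate. The three topics are the point $(0,2\eta)$, the point $(0,-2\eta)$, and the uniform distribution on $[-1/n_0,1]\times\{2\eta\}$. Every query has margin at least $\eta$.

With probability bounded away from zero, the first $n_0$ queries include both points, a query with $q_1\ge1/2$, and no query with $q_1<0$. Write forms as $g_1q_1+g_2q_2+g_3$. Within the unit ball, the committee then satisfies
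$$\{|g_3|\le2\eta g_2,\ g_1\ge0\}\ \subseteq\ V\ \subseteq\ \{|g_3|\le2\eta g_2,\ g_1\ge-8\eta\}.$$
Its volume is $\Omega(\eta)$, while its part with $g_1<c_1$ has volume at most $4\eta(c_1+8\eta)$. For a small absolute constant $c_1$ and large $T$, at least $9/10$ of it therefore has $g_1\ge c_1$.

The committee labels the two points correctly. It labels the segment by the sign of $q_1$ whenever $|q_1|>4\eta/c_1$. With probability $1-\mathcal O(1/T)$, no query from the segment has $|q_1|\le4\eta/c_1$. The expert is then never called again, and every query with $q_1<0$ is mislabeled. The expected number of mistakes is $\Omega(T/n_0)$. ∎

## C LOG-CONCAVITY AND CONCENTRATION TOOLS

**(T1)** (Prékopa, 1973; Borell, 1974). Log-concavity is preserved by affine maps and by conditioning on a convex set of positive probability. If $Y$ is log-concave and $E\subseteq\mathbb R^D\times\mathbb R$ is closed and convex, then $t\mapsto\mathbb P((Y,t)\in E)$ is log-concave.

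**(T2)** (Carbery and Wright, 2001, Theorem 8, in degree one). There is an absolute constant $K_0\ge1$ such that every real log-concave $Z$ with $\mathbb EZ^2>0$ satisfies $\mathbb P\big(|Z|\le t(\mathbb EZ^2)^{1/2}\big)\le K_0t$ for all $t>0$.

**(T3)** (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). A real log-concave $Z$ with standard deviation $s>0$ satisfies $\mathbb P(Z\le\mathbb EZ)\ge1/e$, and its density is at most $1/s$.

**(T4)** (Kannan et al., 1995, Theorem 4.1). On a convex body of dimension $r$, an affine function differs from its mean by at most $r+1$ standard deviations, both taken under the uniform distribution.

**(T5)** (Blumer et al., 1989). Consider a family of sets of VC dimension $v$ and an i.i.d. sample of size at least $K\big(v\log(2/\epsilon)+\log(2/\delta)\big)/\epsilon$. With probability at least $1-\delta$, the sample meets every set of the family that has probability at least $\epsilon$.
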